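# Fairly Popular Matchings, Surfaces, and Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(A\cup B,E)$ be a bipartite graph with $n$ vertices and $m$ edges in which each vertex ranks its neighbors strictly. A matching is *supporting* if some popular mixed matching uses it, and *fairly popular* if it loses no election to a supporting matching. Supporting matchings can defeat one another, even cyclically. We ask what decides these elections and show that the answer is topological. The preference lists determine a closed oriented surface, and each supporting matching has a homology class on it. The margin of the election between two supporting matchings is the intersection number of their classes. The fairly popular matchings are the supporting matchings of class zero.

We deduce that the fairly popular matching polytope, previously described by an extended formulation with $O(mn)$ variables, is the intersection of the matching polytope with an affine subspace. We also reduce the min-cost fairly popular matching problem to one min-cost flow problem with $O(m)$ arcs. This gives a randomized almost-linear time algorithm for polynomially bounded integer costs. In non-bipartite graphs, by contrast, it is NP-hard to decide whether a fairly popular matching exists, even when the graph is cubic.

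## 1 Introduction

A *marriage instance* is a bipartite graph $G=(A\cup B,E)$ together with a strict ranking, for each vertex, of its neighbors. Being unmatched is worse than having any partner. We write $n=|A\cup B|$ and $m=|E|$, and we assume that no vertex is isolated. A matching is *stable* if no two neighbors both prefer each other to what it gives them. Stable matchings exist [10], and they all match the same vertices [11]. These vertices are called *stable* and the others *unstable*.

For matchings $M$ and $N$, the *margin* $\Delta(M,N)$ is the number of vertices preferring $M$ minus the number preferring $N$. We say that $M$ *defeats* $N$ if the margin is positive and *ties* with $N$ if it is zero. A matching that nothing defeats is *popular*. Stable matchings have this property [12]. A *mixed matching* is a probability distribution $\Pi$ over matchings, and it is popular if the expected margin $\Delta(\Pi,N)$ is nonnegative for every matching $N$ [18].

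Finding a min-cost popular matching is NP-hard [8]. To get around this, Kavitha [17] proposed counting only the elections against serious opponents.

**Definition 1 ([17]).** *A matching is* supporting *if it has positive probability in some popular mixed matching. A matching is* fairly popular *if no supporting matching defeats it.*

She showed that the supporting matchings are the perfect matchings of a certain graph $G_p$ on $A\cup B$. Its edge set $\tilde E_p$ consists of the set $E_p$ of edges used by popular mixed matchings, together with a self-loop at each unstable vertex. Using the loop means being unmatched. She also showed that fairly popular matchings are supporting, and that a min-cost one can be found in polynomial time.

So we know which matchings are serious opponents, and we can optimize over those that never lose to one. The other supporting matchings do lose to each other, although each of them ties with every popular mixed matching. This raises the question that we study.

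*What determines the outcome of an election between two supporting matchings?*

### 1.1 Our main results

A bipartite graph $\Gamma$ with strict preferences can be drawn on a surface in a natural way. Take a disc for each vertex and attach its edges, as untwisted bands, counterclockwise from best to worst. Then close each boundary circle with a further disc, called a *face*. The result is a closed oriented surface $\Sigma(\Gamma)$, possibly disconnected.

Direct all edges from one side of $\Gamma$ to the other. The difference of two perfect matchings is then a circulation $z$, and so it has a homology class $[z]\in H_1(\Sigma(\Gamma);\mathbb R)$. This class is zero when $z$ is a linear combination of face boundaries. The *intersection number* $[y]\cdot[z]$ counts the crossings of $y$ and $z$ with signs.

To handle unmatched vertices we double the graph, as in [15, 17]. Let $H_p$ consist of two copies of $(A\cup B,E_p)$, with vertices $v_0$ and $v_1$ for each $v$. For each unstable $u$, add an edge $(u_0,u_1)$, which we call a *rung*. Preferences are inherited from $G$, and rungs are ranked last. We direct the edges from $A_0\cup B_1$ to $B_0\cup A_1$ and put $\Sigma=\Sigma(H_p)$.

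A supporting matching $M$ lifts to a perfect matching $\hat M$ of $H_p$, made of both copies of $M$ and the rungs of its unmatched vertices. Fix a stable matching $S$, and define the *class* of $M$ as $[M]=[\hat M-\hat S]$.

**Theorem 1.** *In any marriage instance, all supporting matchings $M$ and $N$ satisfy*
$$\Delta(M,N)=[M]\cdot[N].$$
*Two supporting matchings have the same margin against every supporting matching if and only if they have the same class. A matching is fairly popular if and only if it is supporting and its class is zero.*

In particular, the classes do not depend on the choice of $S$. If $S$ is perfect, there are no rungs, and the formula becomes $\Delta(M,N)=2\,[M-S]\cdot[N-S]$ on $\Sigma(G_p)$.

For an example, take indices modulo 3 and let
$$a_i:\ b_i\succ b_{i+1}\succ b_{i+2},\qquad\qquad b_i:\ a_{i+1}\succ a_{i+2}\succ a_i .$$
The three matchings $\{(a_i,b_{i+t}):i\in\mathbb Z_3\}$ are stable, so $G_p=K_{3,3}$. Its surface is a torus with three hexagonal faces. The other three perfect matchings are $N_t=\{(a_i,b_{t-i}):i\in\mathbb Z_3\}$. In a suitable basis their classes on the torus are $(1,0)$, $(0,1)$ and $(-1,-1)$. Accordingly, $N_0$ defeats $N_1$, which defeats $N_2$, which defeats $N_0$, each by two votes.

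Theorem 1 lets us encode a fairly popular matching by one integer per face, and this leads to our second result. The *fairly popular matching polytope* is the convex hull of the incidence vectors in $\mathbb R^m$ of the fairly popular matchings.

**Theorem 2.** *Let $G$ be a marriage instance.*

1. *The fairly popular matching polytope is the intersection of the matching polytope of $G$ with an affine subspace of $\mathbb R^m$. In particular, it has at most $m+n$ facets.*
2. *A min-cost fairly popular matching can be found by linear-time preprocessing, one min-cost flow computation and one shortest path computation, on digraphs with $O(m)$ arcs. For integer costs of absolute value at most $W\ge2$, this takes $m^{1+o(1)}\log W$ time with high probability.*

The formulation and the algorithm in [17] use multigraphs with up to $\Theta(n)$ copies of each edge, and so up to $\Theta(mn)$ variables. Theorem 2 needs no extra variables, and its only inequalities are those of the matching polytope.

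### 1.2 Our other results

When stable matchings are perfect, the genus of the surface measures how far the supporting matchings are from being all tied.

**Corollary 1.** *Suppose a marriage instance has a perfect stable matching. Let $g$ be the sum of the genera of the components of $\Sigma(G_p)$. Then the matrix of margins among supporting matchings has rank $2g$, and the following are equivalent:*

1. *$g=0$;*
2. *every supporting matching is fairly popular;*
3. *there is no cycle of defeats among supporting matchings.*

These conditions can be tested in linear time by Euler's formula. Theorem 1 also has a converse.

**Theorem 3.** *Let $\Gamma$ be a connected simple bipartite graph embedded in a closed oriented surface so that every face is a disc. Let $M_0$ be a perfect matching, and let $\mathcal C$ be the set of perfect matchings $M$ with $[M-M_0]=0$. If every edge lies in a member of $\mathcal C$, then there are strict preferences on $\Gamma$ for which the supporting matchings are all the perfect matchings and the fairly popular matchings are the members of $\mathcal C$.*

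On the sphere every class is zero. So, for example, the domino tilings of a chessboard are exactly the fairly popular matchings of a marriage instance.

Definition 1 makes sense in a *roommates instance*, where preferences are still strict but the graph need not be bipartite. There it is NP-hard to decide whether a popular matching exists [8, 14]. One may hope that fair popularity removes this hardness too. We show that it does not.

**Theorem 4.** *It is NP-hard to decide whether a roommates instance with strict preferences has a fairly popular matching, even when the graph is cubic.*

### 1.3 Related results

The closest work is [17], whose characterization of supporting matchings is our starting point. In social choice terms, these matchings form the essential set of Dutta and Laslier [4]. Huang and Kavitha [15] showed that the popular fractional matching polytope is half-integral, and integral when stable matchings are perfect. Faenza and Kavitha [7] gave a linear-size extended formulation for another relaxation of popularity. They also showed that the popular matching polytope can have extension complexity $2^{\Omega(m/\log m)}$, and that the dominant matching polytope can have exponentially many facets. Theorem 2 contrasts with both bounds.

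Our topological tools come from the theory of tilings and of flows on surfaces. Goncharov and Kenyon [13, Section 8] express the intersection pairing on an embedded bipartite graph as a sum of terms at the vertices, and Lemma 2 below is a version of that computation. Height functions and their lattices were developed by Thurston [23] and Propp [20]. Min-cost circulations in a given homology class were studied by Chambers, Erickson and Nayyeri [1] and by Morell, Seidel and Weltge [19].

Our faces play the role that rotations [16] play for stable matchings. Eppstein [6] used faces as rotations when realizing outerplanar graphs and grids as graphs of stable pairs. To our knowledge, election margins have not previously been identified with intersection numbers.

### 1.4 Our techniques

The vote of a vertex is a skew-symmetric bilinear form on its edges. On vectors whose entries sum to zero, this form depends only on the *cyclic* order of the preference list, and it essentially counts crossings inside the disc of the vertex. Summing over the vertices gives the intersection form. The point at which each list starts contributes only linear terms, and these vanish on supporting matchings. Poincaré duality then identifies the matchings that tie with all the others (Section 2).

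A matching of class zero differs from $S$ by the boundary of a function on the faces. The symmetry of $H_p$ imposes extra constraints on this function. We remove them by merging faces, which leaves a system of difference constraints (Section 3).

In a non-bipartite graph, odd-set constraints can impose further equations on the faces. Our reduction in Section 4 has one face for each variable and one tight triangle for each clause.

## 2 Elections Between Supporting Matchings

We prove Theorem 1, Corollary 1 and Theorem 3 in this section. We identify a matching with its incidence vector, including the loops at its unmatched vertices. We write $\delta(v)$ for the edges at $v$ in the graph under discussion, and $x(F)=\sum_{e\in F}x_e$. We use the following known facts.

**Theorem 5 ([17, Theorem 2, Remark 2 and Section 3.1]).** *In a marriage instance, a matching is supporting if and only if it is contained in $E_p$ and matches all stable vertices. Every fairly popular matching is supporting. The set $E_p$ can be computed in linear time, using the algorithm of [3].*

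Let $Z=\{z\in\mathbb R^{\tilde E_p}: z(\delta(v))=0\text{ for all }v\}$.

**Lemma 1.** *(a) The vectors $N-S$, with $N$ supporting, span $Z$. (b) A fairly popular matching ties with every supporting matching.*

*Proof.* (a) The set $\{x\in\mathbb R^{\tilde E_p}_{\ge0}:x(\delta(v))=1\text{ for all }v\}$ is a face of the bipartite matching polytope, written with the loops as slack variables. By Theorem 5, its vertices are the supporting matchings. Each edge of $E_p$ lies in a supporting matching, and each loop of $G_p$ lies in $S$. So this face contains a strictly positive point, and its affine hull is $S+Z$.

(b) For each supporting matching, choose a popular mixed matching that uses it. Their average $\Pi$ is popular and uses all supporting matchings. If $M$ is fairly popular, then $\Delta(M,\Pi)$ is a positive combination of the nonnegative numbers $\Delta(M,N)$, with $N$ supporting. Since $\Delta(M,\Pi)\le0$, they are all zero. ◻

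The matching $S$ is popular, so it ties with every supporting matching by part (b).

### 2.1 Votes and crossings

Let $\Gamma$ be a loopless bipartite graph with strict preferences, with its edges directed from one side to the other. A vector $x$ on its edges is a circulation exactly when $x(\delta(v))=0$ for all $v$. Define
$$\omega(x,y)=\sum_v\ \sum_{e\succ_v e'}\big(x_ey_{e'}-x_{e'}y_e\big),$$
where the inner sum is over pairs of edges at $v$ such that $v$ prefers $e$ to $e'$. For perfect matchings, $\omega(M,N)$ is their margin in $\Gamma$. By bilinearity, any three perfect matchings satisfy
$$\omega(M-R,\,N-R)=\omega(M,N)-\omega(M,R)-\omega(R,N).\tag{1}$$

We use two standard facts about a closed oriented surface. Its first homology is the space of circulations modulo the face boundaries. The intersection form on this space is nondegenerate, by Poincaré duality.

**Lemma 2.** *All circulations $x,y$ in $\Gamma$ satisfy $\omega(x,y)=2\,[x]\cdot[y]$ on $\Sigma(\Gamma)$.*

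*Proof.* We draw $x$ and $y$ so that they meet only inside the vertex discs. Divide each band into two lanes. Draw $x$ in the left lane and $y$ in the right lane, as seen along the direction of the edge. At a vertex $v$, let $P_e$ and $Q_e$ be the points where the left and right lanes of $e$ reach the disc.

Suppose the edges leave $v$. Continue $x$ by a radial segment of weight $x_e$ from the center to each $P_e$. For $y$, choose a base point close to the boundary, just before the first band. From it, draw a curve of weight $y_{e'}$ that runs counterclockwise close to the boundary and exits at $Q_{e'}$. If the edges enter $v$, draw the same curves with their directions reversed. Since $x(\delta(v))=y(\delta(v))=0$, we obtain 1-cycles homologous to $x$ and $y$.

The curve for $Q_{e'}$ crosses the segment for $P_e$ exactly when $P_e$ precedes $Q_{e'}$ counterclockwise. Each such crossing is positive, because reversing both curves preserves the sign. For $e\ne e'$, the point $P_e$ precedes $Q_{e'}$ exactly when $e\succ_v e'$. For $e=e'$, it does so at the head of $e$ but not at its tail. Hence
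$$[x]\cdot[y]=\sum_v\sum_{e\succ_v e'}x_ey_{e'}+\sum_e x_ey_e .$$

At each vertex $v$, expanding $x(\delta(v))\,y(\delta(v))=0$ gives
$$-\sum_{e\succ_v e'}x_{e'}y_e=\sum_{e\succ_v e'}x_ey_{e'}+\sum_{e\in\delta(v)}x_ey_e .$$
Substitute this into the definition of $\omega$. Every edge has two ends, so the result is $2\,[x]\cdot[y]$. ◻

### 2.2 Proof of Theorem 1

Let $\tau$ be the automorphism of $H_p$ that exchanges $v_0$ and $v_1$ for all $v$. It acts on edge vectors by permuting coordinates. It preserves preferences, so it preserves $\omega$. A vector $x\in\mathbb R^{\tilde E_p}$ lifts to a $\tau$-invariant vector $\hat x$, in which each rung gets the value of the corresponding loop. The lifts of the vectors in $Z$ are exactly the $\tau$-invariant circulations.

Let $M$ and $N$ be supporting. Each voter has two copies in $H_p$, so $\omega(\hat M,\hat N)=2\Delta(M,N)$. Since $S$ ties with both matchings, (1) and Lemma 2 give
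$$2\Delta(M,N)=\omega(\hat M-\hat S,\hat N-\hat S)=2\,[M]\cdot[N].$$
This is the formula in the theorem. It shows that matchings of the same class have the same margins.

Conversely, suppose supporting matchings $M$ and $M'$ have the same margin against every supporting $N$. Put $d=\hat M-\hat M'$. Then $\omega(d,\hat N-\hat S)=0$ for all such $N$. By Lemma 1(a), $\omega(d,z)=0$ for every $\tau$-invariant circulation $z$. For an arbitrary circulation $z$, the invariance of $d$ gives $\omega(d,z)=\omega(d,\tau z)$, and therefore
$$\omega(d,z)=\omega\big(d,\tfrac12(z+\tau z)\big)=0 .$$
By Lemma 2 and nondegeneracy, $[d]=0$. That is, $[M]=[M']$.

Finally, by Theorem 5 and Lemma 1(b), a matching is fairly popular exactly when it is supporting and has the same margins as $S$ against all supporting matchings. This means that its class is $[S]=0$. ◻

*Proof of Corollary 1.* Here $G_p$ has no loops. Applying (1) and Lemma 2 to $G_p$ gives $\Delta(M,N)=2\,[M-S]\cdot[N-S]$. By Lemma 1(a), the classes $[N-S]$ span $H_1(\Sigma(G_p);\mathbb R)$, which has dimension $2g$. By nondegeneracy, the matrix of margins has rank $2g$.

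Thus $g=0$ exactly when all supporting matchings tie. By Lemma 1(b), this is equivalent to statement 2, and it clearly implies statement 3. If statement 2 fails, some supporting matching is defeated by another. The winner is not fairly popular, by Lemma 1(b), so it is defeated in turn. Continuing in this way produces a cycle. ◻

### 2.3 Proof of Theorem 3

Let $A$ and $B$ be the sides of $\Gamma$, and let $n=|A\cup B|$. Each vertex lists its edges in counterclockwise order. A vertex of $A$ puts its $M_0$-edge first, and a vertex of $B$ puts its $M_0$-edge last. Then $\Sigma(\Gamma)$ is the given surface, and $M_0$ is stable.

Let $N$ be any matching. In the election between $M_0$ and $N$, the two ends of an edge of $N\setminus M_0$ vote in opposite ways. So $\Delta(M_0,N)$ is the number of vertices that $N$ leaves unmatched. In particular, $M_0$ ties with all perfect matchings. By (1) and Lemma 2, so does every member of $\mathcal C$.

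Let $\Pi$ choose $M_0$ with probability $n/(n+1)$, and otherwise choose a uniformly random member of $\mathcal C$. It ties with every perfect matching. For any other matching $N$,
$$\Delta(\Pi,N)\ \ge\ \frac{n}{n+1}\cdot1-\frac1{n+1}\cdot n\ =\ 0 .$$
So $\Pi$ is popular. It uses every edge, and all vertices are stable, so $G_p=\Gamma$. By Theorem 5, the supporting matchings are the perfect matchings. By Theorem 1, the fairly popular ones are the members of $\mathcal C$. ◻

## 3 The Fairly Popular Matching Polytope

We prove Theorem 2 in this section. A fairly popular matching is described by a function on the faces of $\Sigma$. We first show that this function can be chosen to take the same value on the left of all the rungs of a component, and likewise on their right. After merging those faces, we can forget the second copy of the graph.

### 3.1 A digraph on the faces

Let $\ell(e)$ and $r(e)$ be the faces to the left and right of an edge $e$ of $H_p$. For a real function $h$ on the faces, put $(\partial h)_e=h(\ell(e))-h(r(e))$. The vectors $\partial h$ are exactly the circulations of class zero.

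The map $\tau$ preserves the cyclic orders, so it permutes the faces. It reverses the direction of every edge. Hence
$$\ell(\tau e)=\tau r(e)\quad\text{and}\quad r(\tau e)=\tau\ell(e).\tag{2}$$
In particular, $\tau$ exchanges the faces on the two sides of a rung.

Call $h$ *odd* if $h(\tau f)=-h(f)$ for every face $f$. By (2), the boundary of an odd function is $\tau$-invariant. Conversely, if $\partial h$ is $\tau$-invariant, then the odd function $(h-h\circ\tau)/2$ has the same boundary as $h$.

The next lemma is contained in [17, Lemma 2 and Claims 3–4]. We include the short argument.

**Lemma 3.** *In each connected component of $G_p$, a fairly popular matching $M$ matches either all or none of the unstable vertices.*

*Proof.* For $e\in\tilde E_p$, let $\mathsf{wt}(e)$ be the sum of the votes of the ends of $e$ for $e$ against $M$. It is even if $e\in E_p$. For a loop at $u$, it is $-1$ if $u$ is matched in $M$ and $0$ otherwise.

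For supporting $N$, we have $\mathsf{wt}(N)=\Delta(N,M)=0$. By Lemma 1(a), the vector $\mathsf{wt}$ is orthogonal to $Z$. So there are numbers $\alpha_v$ with $\mathsf{wt}(a,b)=\alpha_a+\alpha_b$ on edges and $\mathsf{wt}(u,u)=\alpha_u$ on loops. If a path joins unstable vertices $u$ and $v$, an alternating sum along it shows that $\alpha_u+\alpha_v$ or $\alpha_u-\alpha_v$ is even. Both numbers lie in $\{0,-1\}$, so they are equal. ◻

**The digraph $D$.** Start with one node for each face of $\Sigma$ that touches a vertex of copy 0. For each component $C$ of $G_p$ that has unstable vertices, merge the faces to the left of its rungs into one node $\ell_C$. Merge the faces to the right of its rungs into one node $r_C$. These two nodes may coincide.

For $e\in\tilde E_p$, let $\ell(e)$ and $r(e)$ be the nodes on the two sides of its copy-0 edge, or of its rung if $e$ is a loop. Give $D$ an arc from $\ell(e)$ to $r(e)$. Then $D$ has at most $m+n=O(m)$ arcs, and it can be built in linear time by tracing the faces.

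For a real function $h$ on the nodes of $D$, define $x^h\in\mathbb R^{\tilde E_p}$ by
$$x^h_e=S_e+h(\ell(e))-h(r(e)).$$

**Lemma 4.** *(a) Every fairly popular matching equals $x^h$ for some real $h$. (b) For every $h$ and every vertex $v$, we have $x^h(\delta(v))=1$. If $x^h$ is nonnegative and integral, then it is a fairly popular matching.*

*Proof.* (a) Let $M$ be fairly popular. By Theorem 1, $\hat M-\hat S=\partial h$ for a function $h$ on the faces, which we may take to be odd. If $e$ is the rung of $u$, then
$$M_{(u,u)}-1=(\partial h)_e=2h(\ell(e))=-2h(r(e)).$$
By Lemma 3, this number is the same for all the rungs of a component. So $h$ is well defined on the nodes of $D$, and $M=x^h$.

(b) Adding a constant to $h$ on all the nodes that come from one component of $G_p$ does not change $x^h$. So we may assume $h(\ell_C)+h(r_C)=0$ for each component $C$ with unstable vertices.

Extend $h$ to all the faces by the rule $h(\tau f)=-h(f)$. A conflict could arise only if both $f$ and $\tau f$ touch copy 0. In that case $f$ touches both copies, so its boundary contains a rung. Then $f$ and $\tau f$ are the two sides of that rung, and their values already sum to zero.

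The vectors $\widehat{x^h}-\hat S$ and $\partial h$ are both $\tau$-invariant, and they agree on copy 0 and on the rungs. So they are equal. In particular, $\widehat{x^h}-\hat S$ is a circulation, which gives $x^h(\delta(v))=1$. If $x^h$ is nonnegative and integral, it is therefore a supporting matching of class zero. By Theorem 1, it is fairly popular. ◻

### 3.2 Proof of Theorem 2

**The polytope.** The condition $x^h\ge0$ is the system of difference constraints
$$h(r(e))-h(\ell(e))\le S_e\qquad\text{for all }e\in\tilde E_p.\tag{3}$$
Let $h$ be a solution. We use threshold rounding, as Teo and Sethuraman [22] did for stable matchings. For $\theta\in[0,1)$, put $h_\theta=\lfloor h+\theta\rfloor$. The right sides of (3) are integers, so $h_\theta$ is also a solution. By Lemma 4(b), $x^{h_\theta}$ is a fairly popular matching. Since $\int_0^1h_\theta\,d\theta=h$, the vector $x^h$ is a convex combination of these matchings.

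Together with Lemma 4(a), this shows that the convex hull of the fairly popular matchings is $\{x^h:x^h\ge0\}$.

Now drop the loop coordinates and put zeros on $E\setminus E_p$. The set of all vectors $x^h$ becomes an affine subspace of $\mathbb R^m$. By Lemma 4(b), the condition $x^h\ge0$ says exactly that the resulting point lies in the matching polytope of $G$. That polytope is defined by $m+n$ inequalities. This proves part 1.

**The algorithm.** Give the loops cost zero. We must minimize $\sum_e\mathsf{cost}(e)\,x^h_e$ subject to (3). This linear program is feasible and bounded. For each node $f$, put
$$\beta_f=\sum_{e:\,\ell(e)=f}\mathsf{cost}(e)-\sum_{e:\,r(e)=f}\mathsf{cost}(e).$$
Up to a change of sign and an additive constant in the objective, the dual program is
$$\text{minimize }\sum_eS_ey_e\quad\text{subject to}\quad\sum_{e:\,\ell(e)=f}y_e-\sum_{e:\,r(e)=f}y_e=\beta_f\ \ \forall f,\qquad y\ge0 .$$
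This is a min-cost flow problem on $D$ with arc costs in $\{0,1\}$.

Let $y$ be an optimal flow. Give each arc $e$ length $S_e$, and add its reverse with length $-S_e$ whenever $y_e>0$. By optimality there is no negative cycle. Let $h$ be the distance from a new source that is joined to all nodes by arcs of length zero. Then $h$ is integral and satisfies (3), with equality whenever $y_e>0$. By complementary slackness and Lemma 4(b), $x^h$ is a min-cost fairly popular matching.

For integer costs bounded by $W$, we have $\sum_f|\beta_f|\le2mW$. Some optimal flow is acyclic, so we may impose capacities $2mW$. Chen et al. [2, Theorem 1.1 and Section 1.1] solve an integral min-cost flow problem with $O(m)$ arcs, constant-size costs, and capacities and demands at most $U$ in $m^{1+o(1)}\log U$ time with high probability. They also compute shortest paths with lengths in $\{0,\pm1\}$ in $m^{1+o(1)}$ time. This proves part 2. ◻

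*Remark 1.* Fix $h=0$ at one node in each connected component of $D$. The integral solutions of (3) are then in bijection with the fairly popular matchings. They are closed under pointwise minimum and maximum. So, as in [20], the fairly popular matchings of any marriage instance form a distributive lattice.

## 4 A Hardness Result

We prove Theorem 4 by a reduction from positive 1-in-3 SAT, which is NP-complete [21]. The input $\psi$ has clauses $c=1,\dots,k$, each consisting of three distinct unnegated variables. The question is whether some assignment makes exactly one variable true in every clause.

We first build a cubic graph $Y$ with one face for each variable. We then replace its vertices by triangles, a substitution that goes back to Fisher [9]. The preferences will force a fairly popular matching to contain all or none of the corners of each face, and exactly one corner at each clause.

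**The graph $Y$.** Index the three variable occurrences in clause $c$ by $(c,j)$, where $j\in\mathbb Z_3$. Order the occurrences of each variable cyclically, and let $(c,j)^+$ be the one after $(c,j)$. The vertices of $Y$ are a *center* $o_c$ for each clause and vertices $s_{c,j},w_{c,j},r_{c,j}$ for each occurrence. The edges are:

- the *claw edges* $(o_c,s_{c,j})$;
- the edges from $w_{c,j}$ to $s_{c,j+1}$, to $s_{(c,j)^+}$ and to $r_{c,j}$;
- the edges of the *rim*, which is the cycle $r_{1,0},\dots,r_{k,0},\,r_{1,1},\dots,r_{k,1},\,r_{1,2},\dots,r_{k,2}$.

The variables in a clause are distinct, so $Y$ is a simple cubic graph.

**Claim 1.** *The graph $Y$ is 3-edge-connected, and it remains connected when all the centers are deleted.*

*Proof.* Each $w$-vertex is adjacent to the rim and each $s$-vertex is adjacent to a $w$-vertex. This gives the second statement.

Suppose a nonempty proper vertex set $U$ has at most two edges leaving it. Each center $o_c$ is joined to the rim by the three edge-disjoint paths $o_c,s_{c,j+1},w_{c,j},r_{c,j}$.

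If $U$ splits the rim, the cut consists of two rim edges, and none of these paths is cut. So $U$ meets the rim in a proper arc that is invariant under a third of a turn. This is impossible.

Otherwise, by complementing, we may assume that $U$ avoids the rim. Then the three paths show that $U$ contains no center. So every vertex of $U$ is adjacent to a center or a rim vertex outside $U$, and hence $|U|\le2$. But in a simple cubic graph, at least three edges leave any set of one or two vertices. ◻

For each variable $X$, let $Q_X$ be the directed cycle obtained by concatenating the paths
$$s_{c,j}\to o_c\to s_{c,j+1}\to w_{c,j}\to s_{(c,j)^+}$$
over the occurrences $(c,j)$ of $X$. Choose a cyclic order of the edges at each vertex of $Y$ so that every $Q_X$ leaves a vertex by the edge following the one on which it arrived. This is possible:

- at $o_c$, use the order $s_{c,0},s_{c,1},s_{c,2}$;
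- at an $s$-vertex, use the order: incoming $w$-edge, claw edge, outgoing $w$-edge;
- at a $w$-vertex, use the order: incoming edge, outgoing edge, edge to the rim;
- on the rim, use any order.

The closed walks that obey this rule are the *faces* of $Y$. They traverse each edge once in each direction, and the cycles $Q_X$ are among them. The claw edges are the only edges traversed in both directions by variable faces.

**The roommates instance $G$.** There is a vertex $(y,e)$ for each vertex $y$ of $Y$ and each edge $e$ at $y$. For each edge $e=(y,y')$, join $(y,e)$ to $(y',e)$ by an *outer edge*, which we identify with $e$. Join $(y,e)$ to $(y,e')$ by a *corner*, where $e'$ follows $e$ at $y$. The three corners at $y$ form a triangle, which is a *clause triangle* if $y$ is a center. The graph $G$ is cubic.

For $u=(y,e)$, let $\mathrm{out}(u)$ be the corner from $e$ to the following edge, and let $\mathrm{in}(u)$ be the corner from the preceding edge to $e$. Every corner lies on exactly one face of $Y$. For an outer edge $(u,v)$, the corners $\mathrm{in}(u)$ and $\mathrm{out}(v)$ are consecutive on one of the two faces along that edge. The corners $\mathrm{in}(v)$ and $\mathrm{out}(u)$ are consecutive on the other. The preferences are
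$$\begin{aligned}
\mathrm{in}(u)&\succ\mathrm{out}(u)\succ\text{outer edge}&&\text{if $u$ lies in a clause triangle,}\\
\mathrm{out}(u)&\succ\text{outer edge}\succ\mathrm{in}(u)&&\text{otherwise.}
\end{aligned}$$

Let $L$ be the affine space of edge vectors $x$ such that $x(\delta(u))=1$ for every vertex $u$ and the three corners of each clause triangle have total weight 1. Given the first condition, the second says that the three claw edges of each clause have total weight 1. Let $\mathcal N$ be the set of perfect matchings in $L$.

For $x\in L$, define the *twist* of an outer edge $(u,v)$ by
$$t_x(u,v)=x_{\mathrm{in}(u)}-x_{\mathrm{out}(v)}=x_{\mathrm{in}(v)}-x_{\mathrm{out}(u)}.$$
The two expressions agree by the degree equations at $u$ and $v$. Put $t_x=0$ on corners. Then $t_x$ vanishes everywhere exactly when $x$ is constant on the corners of each face.

**Lemma 5.** *Let $\Pi$ be a mixed matching whose vector $x$ of edge probabilities lies in $L$. Put $\alpha_u=-2x_{\mathrm{in}(u)}$ if $u$ lies in a clause triangle, and $\alpha_u=0$ otherwise. If a matching $N$ contains corners of exactly $\kappa$ clause triangles, then*
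$$\Delta(N,\Pi)=2\,t_x(N)-2(k-\kappa)-\sum_{u\text{ unmatched in }N}(1+\alpha_u).$$

*Proof.* For $u$ outside the clause triangles, the expected votes against $\Pi$ for $\mathrm{out}(u)$, the outer edge and $\mathrm{in}(u)$ are, respectively,
$$1-x_{\mathrm{out}(u)},\qquad x_{\mathrm{in}(u)}-x_{\mathrm{out}(u)},\qquad x_{\mathrm{in}(u)}-1 .$$
These expressions sum to $0$ over the two ends of a corner. They sum to $2t_x(e)$ over the two ends of an outer edge $e$.

A vertex $u$ in a clause triangle has moved $\mathrm{in}(u)$ from last place to first. This adds $\alpha_u$ to all three votes, and a further $2$ to the vote for $\mathrm{in}(u)$. Each corner is $\mathrm{in}(u)$ for exactly one of its ends. An unmatched vertex votes $-1$. So
$$\Delta(N,\Pi)=2\,t_x(N)+2\kappa+\sum_{u\text{ matched}}\alpha_u-\sum_{u\text{ unmatched}}1 .$$
The lemma follows because $\sum_u\alpha_u=-2k$. ◻

**A popular mixed matching.** Let $x^*$ have value $1/3$ on the corners of variable faces and $1/4$ on all other corners. Give the outer edge at $u$ the value $1-x^*_{\mathrm{in}(u)}-x^*_{\mathrm{out}(u)}$. Both ends of the edge prescribe the same value. It is $1/3$ on claw edges and at least $5/12$ on other outer edges. Thus $x^*\in L$ and $t_{x^*}=0$.

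**Lemma 6.** *The convex hull of $\mathcal N$ contains a neighborhood of $x^*$ in $L$.*

*Proof.* By Edmonds' theorem [5], the perfect matching polytope is defined by nonnegativity, the degree equations, and the inequalities $x(\delta(U))\ge1$ for odd vertex sets $U$. Here $\delta(U)$ is the set of edges leaving $U$. The intersection of this polytope with $L$ is the face on which the inequalities of the clause triangles are tight, so it is the convex hull of $\mathcal N$.

If $U$ or its complement is a single vertex or a clause triangle, its inequality holds with equality throughout $L$. Since $x^*>0$, it suffices to show that $x^*(\delta(U))>1$ for every other odd set $U$.

As $G$ is cubic, $|\delta(U)|$ is odd. If it is at least 5, then $x^*(\delta(U))\ge5/4$. So assume $|\delta(U)|\le3$.

Suppose $U$ splits the triangle of some vertex of $Y$. That triangle contributes two edges to the cut, so no other such triangle is split. Move its lone vertex to the other side. This gives a cut of $Y$ with at most two edges, and one side of it must be empty by Claim 1. So $U$ or its complement was a single vertex.

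Otherwise $\delta(U)$ is a cut of $Y$, and it has exactly three edges by Claim 1. Its weight exceeds 1 unless all three are claw edges. In that case, Claim 1 shows that one side consists only of centers, and hence of one center. So $U$ or its complement is a clause triangle. ◻

By Lemma 6, there is a mixed matching $\Pi^*$ with edge probabilities $x^*$ whose support is exactly $\mathcal N$. For $x^*$, every $\alpha_u$ is at least $-2/3$. So Lemma 5 gives
$$\Delta(\Pi^*,N)=0\ \text{ for }N\in\mathcal N,\qquad\Delta(\Pi^*,N)>0\ \text{ for }N\notin\mathcal N.\tag{4}$$
Thus $\Pi^*$ is popular, and every member of $\mathcal N$ is supporting. Any popular mixed matching $\Pi$ has $\Delta(\Pi^*,\Pi)\le0$, so by (4) it uses only members of $\mathcal N$. Hence $\mathcal N$ is the set of supporting matchings.

**Lemma 7.** *A matching $M$ of $G$ is fairly popular if and only if $M\in\mathcal N$ and $t_M=0$.*

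*Proof.* For $M,N\in\mathcal N$, Lemma 5 gives $\Delta(N,M)=2\,t_M(N)$. This proves the "if" direction.

Let $M$ be fairly popular. Then $\Delta(N,M)\le0$ for all $N\in\mathcal N$, so $\Delta(\Pi^*,M)\le0$. By (4), $M\in\mathcal N$ and $\Delta(\Pi^*,M)=0$. Since $\Pi^*$ uses all of $\mathcal N$, we get $t_M(N)=0$ for all $N\in\mathcal N$.

By Lemma 6, the linear function $x\mapsto\sum_et_M(e)x_e$ vanishes on $L$. So $t_M$ is a linear combination of the coefficient vectors of the equations defining $L$. That is, there are numbers $\lambda_u$ and $\nu_c$ such that
$$t_M(u,v)=\lambda_u+\lambda_v+\begin{cases}\nu_c&\text{if }(u,v)\text{ is a claw edge of clause }c,\\0&\text{otherwise.}\end{cases}$$
Every vertex lies in a triangle of corners, and $t_M$ is zero on corners. This forces $\lambda=0$.

In each clause $c$, one claw edge belongs to $M$. No corner at either end of that edge is in $M$, so its twist is zero. Hence $\nu_c=0$, and so $t_M=0$. ◻

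*Proof of Theorem 4.* Suppose $M$ is fairly popular. By Lemma 7, it contains all or none of the corners of each face. Make $X$ true when $M$ contains the corners of $Q_X$. The three corners of a clause triangle lie on the faces of its three variables, and exactly one of them is in $M$. So exactly one variable in each clause is true.

Conversely, take an assignment with exactly one true variable in each clause, and call $Q_X$ true if $X$ is true. Let $M$ consist of the corners of all true faces, together with all outer edges that lie on no true face. Only claw edges have variable faces on both sides, and those two variables share a clause. So no outer edge has true faces on both sides, and every vertex of $G$ is matched exactly once. Moreover, $M\in\mathcal N$ and $t_M=0$. By Lemma 7, $M$ is fairly popular.

The instance $G$ has $30k$ vertices and can be built in polynomial time. ◻

## 5 Conclusions

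In a marriage instance, an election between supporting matchings is decided by their homology classes on a surface built from the preference lists. Fairly popular matchings form the zero class. This gives a linear-size description of their polytope in the original space, and it reduces the min-cost problem to a min-cost flow problem of linear size. In roommates instances, odd sets impose further equations on the faces, and even the existence problem is NP-hard.

Our reduction does not control the genus of the surface that it uses. We leave open whether fairly popular matchings in roommates instances can be found in polynomial time when the surface defined by the preference lists has bounded genus.
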